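\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bb}{\langle b\rangle}

\title{Bound by compositionality: exact laws of the generalization-identification tradeoff without a resolution limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brains and large neural networks can process only a few objects at once. It has been proposed that this limit is the price of representations that generalize, and that no amount of scale removes it. The existing exact theory assumes a finite resolution and a particular similarity function, and it leaves out compositional stimuli. We prove a tradeoff that needs none of these restrictions. It holds for every representation whose similarity is a non-negative normalized inner product, at any width and with infinite precision, when generalization is measured by learning from examples. For stimuli composed of many independent binary, circular or spherical attributes, we determine the Pareto front exactly. A code that identifies each item among $n$ with probability $1/(1+(n-1)r^2)$, where $r\le 1/2$, learns at rate at most $2r(1-r)$, and this rate is attained. Codes in the interior of the front share one generalization gradient, which falls to zero at a finite distance. The end of the front gives a capacity limit with no free parameter: every code that is optimal for reporting the attributes under weight decay has a capacity between $2$ and $4+o(1)$ items. We also prove finite-size bounds for networks of any depth trained end to end.
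\end{abstract}

\section{Introduction}

\paragraph{Background.}
Human capacity for simultaneous items is a small number, classically estimated at seven and later at four \cite{miller,cowan}. Vision-language models with billions of parameters have comparable limits \cite{campbell}. Frankland et al.\ \cite{frankland} proposed a common cause: representations that generalize must overlap, and overlapping representations interfere. The effect is expected to be strongest when stimuli are combinations of reusable features, an idea known as the \emph{curse of compositionality} \cite{webb,haputhanthri}.

Nurisso et al.\ \cite{nurisso} made this proposal quantitative. They computed generalization and identification accuracies for a similarity function that is constant up to a resolution $\varepsilon$, and for one that decays linearly, and found that identification among $n$ items falls as $1/n$. Their analysis raises three questions. The tradeoff disappears from their tests when precision is unlimited, so is there a tradeoff that does not depend on assuming a resolution? What is the law for compositional representations, which they name as the limitation of their model? Finally, the constant in their $1/n$ law is set by $\varepsilon$, so why should it stay small in a system of unlimited size?

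Related work answers neighbouring questions. Tradeoffs between learning and separation have been studied in particular network models of multitasking \cite{musslick} and mixed selectivity \cite{barak}. Barman et al.\ \cite{barman} argue that interference is positive in semantic memories of finite local dimension, without bounding its size. Zhang et al.\ \cite{zhang} find a ceiling on recall that is independent of width for a \emph{given} kernel. Uselis et al.\ \cite{uselis} show that compositional generalization forces linear, orthogonal factors, and Dorrell et al.\ \cite{dorrell} optimize over non-negative codes to explain neural tuning. None of these works determines how many items a code that generalizes can identify.

\paragraph{Our contribution.}
We keep the identification test of \cite{frankland,nurisso}. We measure generalization by what a learner infers about a new stimulus from labelled examples, and we optimize over all non-negative inner-product similarities. We obtain:
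\begin{enumerate}[leftmargin=14pt]
\item A resolution-free bound for a single concept on an arbitrary stimulus space. The $n$-item formula of \cite{nurisso} bounds every code, and only all-or-none similarities reach it (Theorem~\ref{thm:single}).
\item Our main result, the exact Pareto front for compositional stimuli (Theorem~\ref{thm:front}), together with the generalization gradient that it forces (Theorem~\ref{thm:gradient}).
\item A capacity between two and four for every optimally trained code, as the number of attributes grows (Theorem~\ref{thm:four}).
\item Finite-size bounds for deep networks whose representations change during training (Theorem~\ref{thm:deep}).
\end{enumerate}

\section{Setup}

\paragraph{Codes and similarity functions.}
Stimuli are drawn from a probability space $(M,\nu)$. No metric is needed.

\begin{definition}
A \emph{code} is a measurable map $\Phi$ from $M$ to the unit sphere of a real separable Hilbert space $H$ such that the similarity $g(x,x')=\ip{\Phi(x)}{\Phi(x')}$ is non-negative for all $x,x'$.
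\end{definition}

A normalized layer of rectified units is a code, whatever network precedes it. Shepard's similarity $e^{-\mu d(x,x')}$ \cite{shepard}, for Euclidean or city-block distance, comes from a code. So does the attention kernel $e^{\mu(\ip{v(x)}{v(x')}-1)}$ of any unit embedding $v$. We assume no noise and no bound on the dimension of $H$.

\paragraph{Compositional stimuli.}
We say that $M$ has $k$ \emph{attributes} if there are maps $a_1,\dots,a_k\colon M\to S^{m-1}$ that are independent and uniformly distributed under $\nu$. For $m=1$ these are binary properties, and for $m=2$ they are angles such as hue. Stimuli may also vary in any other way. The \emph{features} $y_1,\dots,y_D$, with $D=km$, are the coordinates of the attributes multiplied by $\sqrt m$. They are orthonormal in $L^2(\nu)$ and satisfy $\sum_j y_j^2=D$. The \emph{overlap} of two stimuli is
\[
t(x,x')=\frac1D\sum_{j=1}^D y_j(x)y_j(x')\in[-1,1].
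\]
The code itself is not assumed to factor over attributes.

\paragraph{Measure of identification.}
A probe $p\sim\nu$ must be matched to itself among $n-1$ independent distractors, using Luce's choice rule \cite{luce}. The probability of success is
\begin{equation}\label{eq:pI}
p_I^n(p)=\E_{x_2,\dots,x_n}\left[\frac{1}{1+\sum_{i=2}^n g(x_i,p)}\right],\qquad p_I^n=\E_p\,[p_I^n(p)].
\end{equation}
Let $b_p=\E_x[g(x,p)]$ and $\bb=\E_p[b_p]$. For the noise-free constant similarity of \cite{nurisso}, $b_p$ is the measure of the resolution ball. We define the \emph{capacity} of a code as $C=\E_p[1/b_p]$. It is the constant in the $1/n$ law, since $np_I^n\le C$ and $np_I^n\to C$ (Lemma~\ref{lem:id}). A system with $C$ perfect slots has the same asymptotic accuracy if it never guesses.

\paragraph{Measures of generalization.}
In the \emph{learning test}, the model sees $N$ independent stimuli labelled by a function $f$ with $\E f^2=1$. It starts from the readout $w=0$ and applies the delta rule \cite{widrow},
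\begin{equation}\label{eq:delta}
w\leftarrow w+\big(f(x)-\ip{w}{\Phi(x)}\big)\Phi(x).
\end{equation}
Each step corrects the error on $x$ and transfers a fraction $g(x,p)$ of the correction to every other stimulus $p$, much as in exemplar models of category learning \cite{kruschke}. The score on a fresh probe is
\[
G_N(f)=\E\big[f(p)\ip{w}{\Phi(p)}\big].
\]
This is the \emph{learnability} of \cite{simon}. It lies in $[0,1]$, and the mean squared test error is at least $(1-G_N(f))^2$. For compositional stimuli we write $G_N=\frac1D\sum_jG_N(y_j)$. When $N$ is proportional to $k$, the probe is almost always a combination of attributes that was never seen.

We also allow readouts $w_1,\dots,w_D$ obtained by any procedure. Their \emph{error} and \emph{cost} are
\[
\err=\frac1D\sum_j\E_p\big(y_j(p)-\ip{w_j}{\Phi(p)}\big)^2,\qquad s=\frac1{D^2}\sum_j\|w_j\|^2 .
\]
The cost is normalized so that $N$ gradient steps give $s\le N/D$ (Theorem~\ref{thm:deep}).

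\section{Theoretical results}

We begin with one concept and let $n$ stimuli serve either as training examples or as the items of an identification test.

\begin{theorem}[Single concept]\label{thm:single}
Let $n\ge2$ and $b\in(0,1)$. For every space, every code and every $f\colon M\to\{-1,1\}$,
\[
G_n(f)\ge 1-(1-b)^n\quad\Longrightarrow\quad p_I^n\le\frac{1-(1-b)^n}{nb}.
\]
Both relations are equalities if and only if, up to null sets, $M$ splits into $1/b$ classes of measure $b$, $f$ is constant on each class, and $g$ equals $1$ within classes and $0$ between them.
\end{theorem}
\begin{proof} See Appendix~\ref{app:single}. \end{proof}

The upper bound is the expression derived in \cite[Theorem 3]{nurisso} for constant similarities on homogeneous spaces. Here it holds for every code, and the all-or-none similarity appears as the optimizer.

\paragraph{The compositional front.}
Partitioning the space works poorly when there are many attributes, since $k$ binary attributes need $2^k$ classes. To learn all of them from $O(k)$ examples, a code has to share structure across combinations. The next theorem gives the exact price of this sharing.

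\begin{theorem}[Compositional front]\label{thm:front}
There is an absolute constant $c$ such that the following holds with $\delta=ck^{-1/9}$. Let $M$ have $k$ attributes, and let $n\ge2$ and $r\in[0,\frac12]$. Suppose that a code satisfies one of the conditions
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $p_I^n(p)\ge \dfrac1{1+(n-1)r^2}$ for almost every probe $p$;
\item $p_I^n\ge \dfrac1{1+(n-1)r^2}$ and $(n-1)r(1-2r)\le2$. The second inequality is automatic for $n\le17$.
\end{enumerate}
Then, for every $N$ and all readouts of cost at most $s$,
\begin{align}
G_N&\le 1-e^{-2r(1-r)N/D}+(1+N/D)\,\delta,\label{eq:frontG}\\
\sqrt{\err}&\ge 1-\sqrt{s\,\big(2r(1-r)+\delta\big)}-\delta.\label{eq:frontE}
\end{align}
Conversely, there is a code with similarity
\begin{equation}\label{eq:gr}
g_r=\big(r+(1-r)\,t\big)^2 .
\end{equation}
It has $p_I^n(p)\ge 1/\big(1+(n-1)(r^2+1/D)\big)$ for every $p$ and $G_N\ge1-e^{-2r(1-r)N/D}$. It also has readouts of cost at most $s$ with $\sqrt\err=\max\{0,1-\sqrt{2r(1-r)s}\}$.
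\end{theorem}
\begin{proof} See Appendix~\ref{app:front}. \end{proof}

As $k\to\infty$ with $s$ examples per feature, the Pareto front is therefore the curve
\begin{equation}\label{eq:curve}
(G_N,\;p_I^n)=\left(1-e^{-2r(1-r)s},\ \frac1{1+(n-1)r^2}\right),\qquad 0\le r\le\tfrac12 .
\end{equation}
It is the same for binary, circular and spherical attributes. It is exact for average identification when $n\le17$, and for worst-probe identification at every $n$. The curve has two limiting regimes.

\textbf{Low $r$ regime.} The capacity $1/r^2$ is large and the learning rate is close to $2r$. Capacity grows only as the square of the number of examples per feature. Neither the width nor the number of possible stimuli enters.

\textbf{High $r$ regime.} The learning rate reaches its largest possible value, $1/2$, at $r=1/2$. There $p_I^n=4/(n+3)$, and the capacity is four.

Some restriction in (B) is necessary. With binary attributes, give the combinations with $a_1=1$ private orthogonal vectors, and use the similarity $(1+t)/2$ on the others. As $k\to\infty$, this code has $p_I^n\ge\frac12-o(1)$ for every fixed $n$, while $G_N\to\frac12(1-e^{-s/4})$. For large $n$ it beats \eqref{eq:curve}, by identifying one half of the space and generalizing on the other. Theorem~\ref{thm:deep} below bounds all such strategies.

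\paragraph{Origin of the front.}
Define
\begin{equation}\label{eq:Lambda}
\Lambda(u)=\begin{cases}2\sqrt u\,(1-\sqrt u)&0\le u\le\frac14,\\ \frac12&u\ge\frac14.\end{cases}
\end{equation}
Learning is driven by the part of $g$ that is linear in the features. That part is negative on stimuli with mostly opposite attributes, and the rest of $g$ must compensate. It follows that the weight of the linear part is at most $\Lambda(\bb)$ (Lemma~\ref{lem:level}). This step uses the standard noise-operator expansion \cite{odonnell}, applied to similarity kernels as in \cite{owz}.

A bound in terms of the mean similarity is not enough, because a code can improve $p_I^n$ by concentrating its similarity on a few pairs. The main step (Lemma~\ref{lem:main}) moves $\Lambda$ inside the expectation and bounds the learning rate by $\E[\Lambda(g)]+o(1)$. The corresponding bound on the linear weight is false: the code that represents a single binary attribute has linear weight $1/2$ and $\E[\Lambda(g)]=1/4$. We show that it becomes true after a vanishing fraction of the attributes is changed, and that learning is insensitive to this change.

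\paragraph{The emergence of resolution.}
For binary attributes, let $\Gamma(d)$ be the mean similarity between a random stimulus and one in which each attribute has been flipped independently with probability $d$. Appendix~\ref{app:tech} defines this \emph{generalization gradient} for all $m$.

\begin{theorem}[Gradient]\label{thm:gradient}
Fix $n\ge2$, $s>0$ and $r\in(0,\frac12)$ with $(n-1)r(1-2r)<2$. Consider any sequence of codes with $k\to\infty$ and $N/D\to s$ such that $(G_N,p_I^n)$ converges to the point \eqref{eq:curve}. Then $g(x,x')\to r^2$ in probability for independent stimuli, and, uniformly in $d\in(0,1)$,
\[
\Gamma(d)\to\Big(1-\frac d\varepsilon\Big)^2,\qquad \varepsilon=\frac1{2(1-r)} .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:gradient}. \end{proof}

An efficient code thus has a distance $\varepsilon$ at which similarity vanishes, although none was imposed. Unlike a hard cutoff, the gradient rises again beyond $\varepsilon$. Independent stimuli are that far apart with exponentially small probability.

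\paragraph{The effect of sharpening.}
Retrieval may pass similarities through a nonlinearity, such as a power or a softmax. This changes the identification axis but not the optimal codes.

\begin{proposition}[Sharpened retrieval]\label{prop:link}
Let $h\colon[0,1]\to[0,1]$ be continuous, convex and strictly increasing, with $h(1)=1$, and replace $g$ by $h(g)$ in \eqref{eq:pI}. If $r\in[0,\frac12]$ and $p_I^n(p)\ge1/(1+(n-1)h(r^2))$ for almost every $p$, then \eqref{eq:frontG} and \eqref{eq:frontE} hold. The code \eqref{eq:gr} attains this accuracy as $k\to\infty$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:link}. \end{proof}

\section{Optimally trained networks}

We now ask where training places a network. Consider an encoder that is trained to report the features, with weight decay $\lambda>0$ on its readouts:
\[
J_\lambda(\Phi)=\min_{w_1,\dots,w_D}\Big[\err+\frac\lambda D\sum_j\|w_j\|^2\Big].
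\]
This is close to the efficient-coding objectives of \cite{dorrell}. Data and training time are unlimited.

\begin{theorem}[Capacity four]\label{thm:four}
Let $M$ have $k$ attributes. For every $\lambda>0$ and $N\ge2$, the codes that minimize $J_\lambda$ are exactly those that maximize $G_N$, and this set does not depend on $\lambda$ or $N$. Every code in it satisfies $\frac14\le\bb\le\frac12$ and
\[
2\le C\le4+O(k^{-1/2}),\qquad p_I^n=\frac1{1+(n-1)\bb}+O(k^{-1/2}).
\]
The implied constants depend only on $m$. The constants $2$ and $4$ cannot be improved.
\end{theorem}
\begin{proof} See Appendix~\ref{app:four}. \end{proof}

One optimal code has an ON unit and an OFF unit for each feature. The theorem therefore applies to the global minima of any architecture with a normalized, rectified last layer that can express these $2D$ units. For binary attributes this code has capacity exactly $2$. The code with one unit for each conjunction of two attribute values is also optimal, and has capacity exactly $4$. Further units, including conjunctions of any order, can add at most $O(k^{-1/2})$ to the capacity of an optimal code. A code that ignores generalization, by contrast, reaches capacity $2^k$.

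The bound $\bb\ge\frac14$ has a classical counterpart. For a single rectified linear function of random signs it corresponds to Szarek's sharp Khintchine inequality \cite{szarek}, and our use of even and odd parts is in the spirit of its proof in \cite{latala}.

\section{The tradeoff in networks trained end to end}

A real network may be far from a global minimum, and its representation changes as it learns. The last theorem allows for both, and it has no asymptotic error term.

\begin{theorem}[Arbitrary training]\label{thm:deep}
Let $n\ge2$ and let $\Phi$ be any code.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $f\colon M\to\{-1,1\}$ and $w\in H$,
\[
p_I^n\le\E_p\big(f(p)-\ip{w}{\Phi(p)}\big)^2+\frac{2\|w\|^2}{n-1}.
\]
\item If $M$ has $k$ attributes, then all readouts with error $\err$ and cost $s$ satisfy
\[
\sqrt{p_I^n}\le\sqrt\err+\left(\frac{2s^2}{n-1}\right)^{1/4}.
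\]
\item Suppose that readouts start at zero and receive $N$ updates of the form \eqref{eq:delta}, with each correction scaled by a step size in $[0,1]$. The examples may be chosen in any way, and the code may change arbitrarily between updates. Then $\|w\|^2\le N$ in \textup{(i)} and $s\le N/D$ in \textup{(ii)}.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:deep}. \end{proof}

Part (iii) places no condition on the depth, pretraining or optimizer of the encoder. Suppose that a network reaches error $\err<p_I^n$ after $s$ updates per feature. Then its final representation satisfies
\[
n-1\le\frac{2s^2}{\big(\sqrt{p_I^n}-\sqrt\err\,\big)^4}.
\]
The quadratic dependence on cost in (ii) is optimal. For $2\le s\le\sqrt D$, choose $r\le\frac12$ with $2r(1-r)s=1$, so that $r\le1/s$. By Theorem~\ref{thm:front}, the code $g_r$ has zero error at cost $s$, and $p_I^n\ge\frac12$ whenever $n-1\le s^2/2$.

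\section{Discussion}

When one non-negative similarity serves both learning and retrieval, a capacity limit follows without noise, finite precision or finite width. For compositional stimuli, the limit depends on the number of examples per feature, and it stays bounded as the stimulus space and the network grow. Within this class of representations, the results prove the curse of compositionality proposed in \cite{frankland,webb}. They also support the view of \cite{nurisso} that resolution is emergent, since in both of our settings the optimal similarity reaches zero.

\textbf{Limitations.}
Our learning test differs from the nearest-item test of \cite{nurisso}. It scores the size of a prediction as well as its sign, and a system that amplifies arbitrarily weak similarities at no cost is not constrained by it. A system with separate codes for learning and retrieval also escapes the bounds.

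The constant four depends on non-negativity. If signed inner products are allowed in learning and rectified only at retrieval, the first step of Appendix~\ref{app:four} gives the optimum $g=t$. Its capacity is asymptotic to $\sqrt{2\pi D}$ by the central limit theorem, which is independent of width but grows with $D$. The constant also depends on Luce's rule and on the type of attribute. Its agreement with Cowan's estimate \cite{cowan} is therefore only suggestive, and we report no experiments. Finally, the rate $k^{-1/9}$ in Theorem~\ref{thm:front} has not been optimized.

\textbf{Future work.}
The exact front for average identification remains open when $(n-1)r(1-2r)>2$. So do the fronts for correlated attributes and for categorical attributes with more than two values. Since \eqref{eq:curve} ties a learning curve to a set-size curve through the single parameter $r$, it could also be tested by measuring both in the same model or observer.

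\appendix
\section{Appendix}

\subsection{Technical details}\label{app:tech}

We take $(M,\nu)$ to be a standard Borel probability space, so that conditional distributions exist. Let $\mathcal K$ be the closed convex hull of $\Phi(M)\cup\{0\}$. Vectors in $\mathcal K$ have norm at most $1$ and pairwise non-negative inner products. Conditional expectations of $v\Phi$, for any function $0\le v\le1$, can be taken to have values in $\mathcal K$.

\paragraph{The similarity operator.}
Let $(Tf)(p)=\E_x[g(x,p)f(x)]$ on $L^2(\nu)$. Since $\ip f{Tf}=\|\E[f\Phi]\|^2$, we have $0\preceq T\preceq I$. Let $B$ be multiplication by $b_p$. Then
\begin{equation}\label{eq:TB}
\ip f{(B-T)f}=\tfrac12\E\big[g(x,x')(f(x)-f(x'))^2\big]\ge0,\qquad\text{so }T\preceq B.
\end{equation}
An update \eqref{eq:delta} on $x$ changes the residual $R=f-\ip w\Phi$ to $R-R(x)g(x,\cdot)$, whose mean over $x$ is $(I-T)R$. Hence
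\begin{equation}\label{eq:GN}
G_N(f)=\ip f{\varphi_N(T)f},\qquad\varphi_N(z)=1-(1-z)^N.
\end{equation}
On $[0,1]$, the function $\varphi_N$ is concave, increasing and $N$-Lipschitz, and $0\le\varphi_N(z)-(1-e^{-Nz})\le Nz^2/2$.

\begin{lemma}\label{lem:id}
For $n\ge2$, the function $\theta(b)=b/\varphi_n(b)=1/\sum_{i=0}^{n-1}(1-b)^i$ is strictly convex on $[0,1]$, and
\[
\frac1{1+(n-1)b_p}\le p_I^n(p)\le\frac1{n\theta(b_p)}\le\frac1{1+(n-1)b_p/2}.
\]
The middle inequality is an equality exactly when $g(x,p)\in\{0,1\}$ for almost every $x$. Moreover $np_I^n\le C$ and $np_I^n\to C$.
\end{lemma}
\begin{proof}
With $z=1-b\in(0,1)$, differentiation gives
\[
\theta''(b)=\frac{nz^{n-2}(1-z)}{(1-z^n)^3}\sum_{i=1}^{n-1}(1-z^i)(1-z^{n-i})>0.
\]
The first inequality is Jensen's. The integrand in \eqref{eq:pI} is strictly convex in each $g(x_i,p)\in[0,1]$. Its mean is therefore largest exactly when these variables are Bernoulli with mean $b_p$, and then it equals $\E[1/(1+\mathrm{Bin}(n-1,b_p))]=1/(n\theta(b_p))$. The third inequality is the tangent bound at $0$, where $\theta(0)=1/n$ and $\theta'(0)=(n-1)/(2n)$. The last claims follow from $\theta(b)\ge b$ and monotone convergence in the lower bound.
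\end{proof}

\paragraph{Harmonic expansion.}
Let $\Omega=(S^{m-1})^k$ have the uniform measure $\omega$, and write $a(x)\in\Omega$ for the attributes of $x$. Any $\Psi\in L^2(\Omega;H)$ is an orthogonal sum $\sum_{l\ge0}\Psi_l$, where $\Psi_l$ collects the products of spherical harmonics of total degree $l$. In particular $\Psi_0=\E\Psi$ and $\Psi_1=\sum_jy_j\,\E[y_j\Psi]$. For $|\rho|<1$, the product of Poisson kernels
\[
P_\rho(a,a')=\prod_{i=1}^k\frac{1-\rho^2}{|a_i'-\rho a_i|^m}
\]
is a positive transition density with respect to $\omega$ that multiplies $\Psi_l$ by $\rho^l$ \cite[Chapter 5]{axler}. For $m=1$ it equals $\prod_i(1+\rho a_ia_i')$, and the same holds for the Fourier--Walsh expansion.

Put $\bar\Phi(a)=\E[\Phi(x)\mid a(x)=a]$, $W_l=\E\|\bar\Phi_l\|^2$ and $\mu_j=\E[y_j\Phi]$. Then
\[
\sum_lW_l\le1,\qquad W_0=\bb,\qquad W_1=\sum_j\|\mu_j\|^2=\sum_j\ip{y_j}{Ty_j}.
\]
To define the generalization gradient, draw $x\sim\nu$, then $a'\sim P_{1-2d}(a(x),\cdot)$, and then $x'$ from $\nu$ conditioned on $a(x')=a'$. This gives
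\begin{equation}\label{eq:Gamma}
\Gamma(d):=\E[g(x,x')]=\sum_lW_l(1-2d)^l .
\end{equation}

\begin{lemma}\label{lem:level}
Let $\Psi,\Psi'\colon\Omega\to\mathcal K$ be measurable, and let $c_l=\E\ip{\Psi_l}{\Psi_l'}$. Then $\sum_lc_l\rho^l\ge0$ for all $\rho\in[-1,1]$, and $c_1\le\Lambda(c_0)$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\sum_l|c_l|\le1$. For $|\rho|<1$ the series is the integral of $P_\rho(a,a')\ip{\Psi(a)}{\Psi'(a')}\ge0$. The cases $\rho=\pm1$ follow by continuity, and $\rho=0$ gives $c_0\ge0$.

For the second claim we may assume $c_1>0$. Evaluating the series at $-\rho$, with $\rho\in(0,1]$, gives $0\le c_0-c_1\rho+(1-c_0-c_1)\rho^2$. Equivalently,
\[
c_1\le c_0\,\frac{1-\rho}\rho+\frac\rho{1+\rho}.
\]
Taking $\rho=1$ gives $c_1\le\frac12$. If $c_0=q^2$ with $0<q\le\frac12$, taking $\rho=q/(1-q)$ gives $c_1\le2q(1-q)$. If $c_0=0$, let $\rho\to0$.
\end{proof}

\paragraph{Transport.}
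Let $d_H(a,a')$ be the number of attributes on which $a$ and $a'$ differ. We use Marton's inequality \cite{marton}, \cite[Chapter 8]{blm}: every probability measure $\omega'\ll\omega$ on $\Omega$ has a coupling with the product measure $\omega$ such that
\begin{equation}\label{eq:marton}
\E[d_H]\le\sqrt{\tfrac k2\,\mathrm{KL}(\omega'\,\|\,\omega)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

Let $\alpha+\gamma z$ be the tangent to $\theta$ at $b$. The slope $\gamma$ is positive. The intercept $\alpha=\theta(b)-b\theta'(b)$ is strictly decreasing in $b$ and vanishes at $b=1$, because $\theta(1)=\theta'(1)=1$. Thus $\alpha>0$. This one tangent controls both tests.

\paragraph{Learning test.}
By convexity, $\gamma\varphi_n(z)=\gamma z/\theta(z)\le1-\alpha/(\alpha+\gamma z)$ on $[0,1]$. Inversion reverses the order of positive invertible operators. Using \eqref{eq:TB}, \eqref{eq:GN} and $f^2=1$, we obtain
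\[
\gamma G_n(f)\le1-\alpha\ip f{(\alpha+\gamma T)^{-1}f}\le1-\E_p\Big[\frac\alpha{\alpha+\gamma b_p}\Big].
\]
The last comparison is a regularized form of Willerton's inequality between spread and magnitude \cite{willerton}.

\paragraph{Identification test.}
Lemma~\ref{lem:id} gives $n\alpha\,p_I^n\le\E_p[\alpha/\theta(b_p)]\le\E_p[\alpha/(\alpha+\gamma b_p)]$. Adding the two bounds,
\[
\gamma\,G_n(f)+n\alpha\,p_I^n\le1.
\]
The point $(b/\theta(b),\,1/(n\theta(b)))$ satisfies this relation with equality, which proves the implication.

\paragraph{Equality.}
At that point, all the inequalities above are equalities. Strict convexity forces $b_p=b$ for almost every $p$, and Lemma~\ref{lem:id} forces $g\in\{0,1\}$ almost everywhere. Since $g(x,p)=1$ means $\Phi(x)=\Phi(p)$, almost every stimulus lies in a level set of $\Phi$ of measure $b$. There are $1/b$ such classes, and their vectors are orthogonal. Now $T$ is $b$ times the conditional expectation given the class, so $G_n(f)=\varphi_n(b)\,\|\E[f\mid\text{class}]\|^2$. Hence $f$ is constant on classes. The same formula and Lemma~\ref{lem:id} give the converse. \qed

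\subsection{Proof of Theorem~\ref{thm:front}}\label{app:front}

Write $\psi(q)=2q(1-q)$ and, for independent stimuli $x,p$,
\[
\beta=\E\big[\Lambda(g(x,p))\big]\in[0,\tfrac12].
\]
We first show that $\beta$ bounds the learning rate. We then show that either hypothesis on identification implies $\beta\le\psi(r)$.

\subsubsection{Learning test}

\begin{lemma}\label{lem:main}
There is an absolute constant $c'$ such that, with $\eta=c'k^{-1/9}$, every code admits functions $\tilde y_1,\dots,\tilde y_D$ of norm at most $1$ in $L^2(\nu)$ with
\[
\frac1D\sum_j\|y_j-\tilde y_j\|^2\le\eta^2,\qquad\sum_j\ip{\tilde y_j}{T\tilde y_j}\le\beta+\eta.
\]
\end{lemma}

\begin{proof}
\textbf{a. A coarse partition that predicts $g$.}
This step is a spectral version of weak regularity \cite{frieze}. Let $L=\lceil\sqrt k\,\rceil$. The operator $\E[\Phi\otimes\Phi]$ on $H$ has eigenvalues $z_1\ge z_2\ge\dots\ge0$ that sum to $1$. Let $\Pi$ project onto its first $L$ eigenvectors, or onto $H$ if $\dim H<L$. For independent $x,x'$,
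\[
\E\big(g(x,x')-\ip{\Pi\Phi(x)}{\Pi\Phi(x')}\big)^2=\sum_{i>L}z_i^2\le\frac1L .
\]
The unit ball of $\Pi H$ contains an $L^{-1/2}$-net of at most $(3\sqrt L)^L$ points. Let $\xi(x)$ be a net point nearest to $\Pi\Phi(x)$. Then $\ip{\xi(x)}{\xi(x')}$ is within $3/\sqrt L$ of $g$ in $L^2(\nu\otimes\nu)$.

Call the level sets of $\xi$ of positive measure \emph{cells}, and let $m_Z=\E[\Phi\mid Z]$ for each cell $Z$. The conditional expectation $\bar g$ of $g$ given $(\xi(x),\xi(x'))$ equals $\ip{m_Z}{m_{Z'}}$ on $Z\times Z'$. It is the best approximation of $g$ by a function of the two cells, so $\|g-\bar g\|_2\le3/\sqrt L$. The function $\Lambda$ is concave and non-decreasing with $\Lambda(0)=0$. Hence $|\Lambda(u)-\Lambda(u')|\le\Lambda(|u-u'|)\le2\sqrt{|u-u'|}$, and
\begin{equation}\label{eq:gbar}
\E[\Lambda(\bar g)]\le\beta+2\sqrt3\,L^{-1/4}.
\end{equation}

\textbf{b. Making the attributes independent of the partition.}
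The law of $a(x)$ given $x\in Z$ has density at most $1/\nu(Z)$ with respect to $\omega$. By \eqref{eq:marton}, it has a coupling with $\tilde a\sim\omega$ whose mean Hamming distance is at most $\sqrt{(k/2)\log(1/\nu(Z))}$. Draw $x\sim\nu$, and then draw $\tilde a$ from the coupling for the cell of $x$, conditioned on $a(x)$. On every cell, $\tilde a$ has law $\omega$. By Jensen's inequality and the bound on the number of cells,
\[
\E\,[d_H(a(x),\tilde a)]\le\sqrt{\tfrac k2\,L\log(3\sqrt L)}.
\]
Set $\tilde y_j(x)=\E[y_j(\tilde a)\mid x]$, so that $\|\tilde y_j\|\le1$. Since $\sum_j(y_j(a)-y_j(\tilde a))^2\le4m\,d_H(a,\tilde a)$,
\begin{equation}\label{eq:close}
\frac1D\sum_j\|y_j-\tilde y_j\|^2\le\frac4k\,\E[d_H]=O\big(k^{-1/4}\sqrt{\log(2k)}\big)=O(k^{-2/9}).
\end{equation}

\textbf{c. Comparing two cells.}
Define $\Psi^Z(a)=\E[\Phi(x)\mid x\in Z,\ \tilde a=a]\in\mathcal K$. Because $\tilde a$ has law $\omega$ on $Z$, we have $\E_\omega\Psi^Z=m_Z$ and
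\[
\E[\tilde y_j\Phi]=\E[y_j(\tilde a)\Phi(x)]=\sum_Z\nu(Z)\,\E_\omega[y_j\Psi^Z].
\]
Apply Lemma~\ref{lem:level} to each pair $\Psi^Z,\Psi^{Z'}$:
\begin{align*}
\sum_j\ip{\tilde y_j}{T\tilde y_j}
&=\sum_{Z,Z'}\nu(Z)\nu(Z')\sum_j\ip{\E_\omega[y_j\Psi^Z]}{\E_\omega[y_j\Psi^{Z'}]}\\
&\le\sum_{Z,Z'}\nu(Z)\nu(Z')\,\Lambda\big(\ip{m_Z}{m_{Z'}}\big)=\E[\Lambda(\bar g)].
\end{align*}
Together with \eqref{eq:gbar} and \eqref{eq:close}, this proves the lemma.
\end{proof}

\paragraph{Delta rule.}
The operator $\varphi_N(T)$ is a contraction. Replacing $y_j$ by $\tilde y_j$ in \eqref{eq:GN} therefore changes the result by at most $2\|y_j-\tilde y_j\|$. Average the spectral measures of $T$ at the vectors $\tilde y_j$, and add mass at $0$ to obtain a probability measure. Its mean is at most $(\beta+\eta)/D$. Jensen's inequality and the properties of $\varphi_N$ give
\begin{equation}\label{eq:Gbeta}
G_N\le2\eta+\varphi_N\Big(\frac\beta D\Big)+\frac{N\eta}D\le1-e^{-\beta N/D}+2\eta+\frac ND\Big(\eta+\frac1D\Big).
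\end{equation}

\paragraph{Arbitrary readouts.}
Let $\hat y_j=\ip{w_j}\Phi$. Cauchy--Schwarz gives $\frac1D\sum_j\ip{\tilde y_j}{y_j}\ge1-\eta$ and $\frac1D\sum_j\ip{\tilde y_j}{y_j-\hat y_j}\le\sqrt\err$. It also gives
\[
\frac1D\sum_j\ip{\tilde y_j}{\hat y_j}=\frac1D\sum_j\ip{w_j}{\E[\tilde y_j\Phi]}\le\sqrt{s(\beta+\eta)}.
\]
Combining the three bounds,
\begin{equation}\label{eq:Ebeta}
\sqrt\err\ge1-\eta-\sqrt{s(\beta+\eta)}.
\end{equation}
Thus \eqref{eq:frontG} and \eqref{eq:frontE} hold with $c=2c'+1$ as soon as $\beta\le\psi(r)$.

\subsubsection{Identification test}

For $A>0$, $r\in[0,\frac12)$ and $q\in[0,\frac12]$, clearing denominators verifies the identity
\begin{equation}\label{eq:identity}
\frac1{A+q^2}=\frac1{A+r^2}-\frac{r\,(\psi(q)-\psi(r))}{(1-2r)(A+r^2)^2}
-\frac{(q-r)^2\big[A-\frac{r(1-2r)}2+2r\big(q+r-\frac12\big)^2\big]}{(1-2r)(A+r^2)^2(A+q^2)}.
\end{equation}
Note that $r(1-2r)/2\le\frac1{16}$, and that the last denominator is at most $(A+\frac14)^3$.

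Let $Q(x,p)=\min\{\sqrt{g(x,p)},\frac12\}$, so that $g\ge Q^2$ and $\Lambda(g)=\psi(Q)$. Since $\psi$ is strictly increasing on $[0,\frac12]$, there is a unique $q_p$ in this interval with $\psi(q_p)=\E_x[\psi(Q(x,p))]$. Then $\beta=\E_p[\psi(q_p)]$.

Use \eqref{eq:identity} with $(q,r)=(Q,q_p)$ and average over $x$. The middle term vanishes, so for every $A\ge\frac1{16}$,
\begin{equation}\label{eq:onestep}
\E_x\Big[\frac1{A+Q^2}\Big]\le\frac1{A+q_p^2}-\frac{A-\frac1{16}}{(A+\frac14)^3}\,\E_x(Q-q_p)^2 .
\end{equation}
This also holds when $q_p=\frac12$, because then $Q=\frac12$ almost surely.

In \eqref{eq:pI}, bound each $g(x_i,p)$ below by $Q(x_i,p)^2$. Then apply \eqref{eq:onestep} to $x_2,\dots,x_n$ in turn, with $A$ equal to the sum of the other terms in the denominator. At each step $1\le A\le n-\frac14$. We obtain
\begin{equation}\label{eq:probe}
p_I^n(p)\le\frac1{1+(n-1)q_p^2}-\frac1{2n^3}\,\E_x(Q-q_p)^2 .
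\end{equation}

Under (A), this gives $q_p\le r$ almost everywhere, so $\beta\le\psi(r)$.

Under (B), the case $r=\frac12$ is immediate, and the case $r=0$ reduces to (A). For $0<r<\frac12$, take $A=1/(n-1)$, so that $A\ge r(1-2r)/2$ by hypothesis. Use \eqref{eq:identity} with $q=q_p$, multiply by $A$, and average over $p$. With \eqref{eq:probe}, this yields
\begin{equation}\label{eq:stable}
p_I^n\le\frac1{1+(n-1)r^2}-\kappa_1\big(\beta-\psi(r)\big)-\kappa_2\,\E(q_p-r)^2-\frac1{2n^3}\,\E(Q-q_p)^2,
\end{equation}
where
\[
\kappa_1=\frac{Ar}{(1-2r)(A+r^2)^2}>0,\qquad\kappa_2=\frac{A\,\big(A-r(1-2r)/2\big)}{(A+\frac14)^3}\ge0.
\]
Hypothesis (B) now gives $\beta\le\psi(r)$. This completes the proof of the bounds.

\subsubsection{Attainment}

The vector $v(x)=\big(\sqrt r,\ \sqrt{(1-r)/D}\;y(x)\big)\in\mathbb R^{1+D}$ has norm one, and $\Phi=v\otimes v$ is a code with similarity $g_r$. For each $p$ we have $\E_x[t(x,p)]=0$ and $\E_x[t(x,p)^2]=1/D$. Hence $b_p=r^2+(1-r)^2/D$, and Lemma~\ref{lem:id} gives the bound on $p_I^n(p)$.

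The functions $y_j$ and $t(\cdot,p)^2y_j$ are odd in the attributes, so $Ty_j=(\psi(r)/D)\,y_j$. Therefore $G_N=\varphi_N(\psi(r)/D)\ge1-e^{-\psi(r)N/D}$. For $r>0$, let $\tau=\min\{1,\sqrt{s\psi(r)}\}$ and $w_j=\tau D\mu_j/\psi(r)$. Then $\ip{w_j}\Phi=\tau y_j$, the cost is $\tau^2/\psi(r)\le s$, and $\sqrt\err=1-\tau$. For $r=0$, take $w_j=0$. \qed

\subsection{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}

By \eqref{eq:Gbeta}, $\liminf\beta\ge\psi(r)$. In \eqref{eq:stable} we now have $\kappa_2>0$, so both quadratic terms tend to zero and $Q\to r$ in $L^2$. Since $r<\frac12$, it follows that $g\to r^2$ in probability, and hence $W_0\to r^2$.

Jensen's inequality in \eqref{eq:GN} gives $G_N\le\varphi_N(W_1/D)$, so $\liminf W_1\ge\psi(r)$. Lemma~\ref{lem:level} gives $W_1\le\Lambda(W_0)$, so $W_1\to\psi(r)$.

Let $R=1-W_0-W_1-W_2\ge\sum_{l\ge3}W_l$ and $\rho=r/(1-r)\in(0,1)$. For $l\ge3$ we have $(-\rho)^l\le\rho^4$. By Lemma~\ref{lem:level},
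\[
0\le\sum_lW_l(-\rho)^l\le\big[W_0-W_1\rho+(1-W_0-W_1)\rho^2\big]-R\,(\rho^2-\rho^4).
\]
The bracket tends to $(r-(1-r)\rho)^2=0$. Thus $R\to0$ and $W_2\to(1-r)^2$. By \eqref{eq:Gamma}, $\Gamma(d)$ converges uniformly to $(r+(1-r)(1-2d))^2=(1-d/\varepsilon)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:link}}\label{app:link}

Fix $p$, and let $\gamma$ be the right derivative of $h$ at $q_p^2\le\frac14$. Convexity and $h(1)=1$ give $0\le\gamma\le\frac43$. If $\gamma>0$ and $A\ge1$, then
\[
A+h(g)\ge A+h(Q^2)\ge\gamma\,(A'+Q^2),\qquad A'=\frac{A+h(q_p^2)}\gamma-q_p^2\ge\frac12 .
\]
Applying \eqref{eq:onestep} with $A'$ gives $\E_x[1/(A+h(g))]\le1/(A+h(q_p^2))$. If $\gamma=0$, the same bound holds because $h(g)\ge h(q_p^2)$.

Applying this bound to each distractor gives $p_I^n(p)\le1/(1+(n-1)h(q_p^2))$. Since $h$ is strictly increasing, the hypothesis implies $q_p\le r$ almost everywhere. Hence $\beta\le\psi(r)$, and \eqref{eq:Gbeta} and \eqref{eq:Ebeta} give the two inequalities. Finally, $g_r(x,p)\to r^2$ in probability, uniformly in $p$, so attainment follows from the continuity of $h$. \qed

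\subsection{Proof of Theorem~\ref{thm:four}}\label{app:four}

\textbf{a. The optimal codes.}
Let $\sigma$ be the average of the spectral measures of $T$ at $y_1,\dots,y_D$. It is a probability measure on $[0,1]$, and its mean is $W_1/D\le1/(2D)$ by Lemma~\ref{lem:level}. Solving the ridge regression and using \eqref{eq:GN},
\[
J_\lambda=\int\frac\lambda{\lambda+z}\,d\sigma(z),\qquad G_N=\int\varphi_N(z)\,d\sigma(z).
\]
The first integrand is strictly convex and decreasing. The second is strictly concave and increasing. Among measures with mean at most $1/(2D)$, both objectives are therefore optimized only by the point mass at $1/(2D)$. This is the condition
\begin{equation}\label{eq:opt}
Ty_j=\frac{y_j}{2D}\quad\text{for all }j.
\end{equation}
The ON/OFF code has coordinates $\max\{\pm y_j,0\}/\sqrt D$ and similarity $\frac1{2D}\sum_j(y_jy_j'+|y_j||y_j'|)$, so it satisfies \eqref{eq:opt}. Hence \eqref{eq:opt} characterizes the optimal codes.

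For such a code, $W_1=\frac12$ and the vectors $\mu_j$ are orthogonal with squared norm $1/(2D)$. From $\frac12\le\Lambda(W_0)$ and $W_0+W_1\le1$ we get $\frac14\le\bb\le\frac12$. By Jensen's inequality, $C\ge1/\bb\ge2$.

\textbf{b. Optimal codes vary slowly.}
Write $\bar\Phi=e+o$, where $e$ is even and $o$ is odd under $a\mapsto-a$. Then $\|e\|^2+\|o\|^2\le1$ pointwise, and for all $a,a'$,
\begin{equation}\label{eq:evenodd}
\ip{e(a)}{e(a')}-\ip{o(a)}{o(a')}=\tfrac12\ip{\bar\Phi(a)}{\bar\Phi(-a')}+\tfrac12\ip{\bar\Phi(-a)}{\bar\Phi(a')}\ge0.
\end{equation}
Taking $a'=a$ gives $\|o\|\le\|e\|$, and so $\|o\|^2\le\frac12$. On the other hand, $\E\|o\|^2\ge W_1=\frac12$. Therefore, on a set $\Omega_0$ of full measure, $o=\sum_jy_j\mu_j$ and $\|o\|^2=\|e\|^2=\frac12$. In particular $\E\|\bar\Phi\|^2=1$, so $\Phi(x)=\bar\Phi(a(x))$ almost surely.

For $a,a'\in\Omega_0$, inequality \eqref{eq:evenodd} now gives
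\[
\|e(a)-e(a')\|^2\le\|o(a)-o(a')\|^2=\frac1{2D}\sum_j\big(y_j(a)-y_j(a')\big)^2\le\frac{2\,d_H(a,a')}k .
\]
Hence $\|\bar\Phi(a)-\bar\Phi(a')\|^2\le8\,d_H(a,a')/k$.

\textbf{c. Similarities concentrate.}
Fix $v\in H$ with $\|v\|\le1$. Let $F=\ip v{\bar\Phi}$, with median $F_0$, and let $u>0$. The subsets $U=\{F\le F_0\}$ and $V=\{F\ge F_0+u\}$ of $\Omega_0$ are at Hamming distance at least $ku^2/8$. If $\omega(V)>0$, apply \eqref{eq:marton} to $\omega(\cdot\mid U)$ and $\omega(\cdot\mid V)$ and glue the two couplings:
\[
\frac{ku^2}8\le\sqrt{\frac k2}\left(\sqrt{\log2}+\sqrt{\log\frac1{\omega(V)}}\right)\le\sqrt{k\log\frac2{\omega(V)}}.
\]
The lower tail is handled in the same way, so
\begin{equation}\label{eq:tail}
\Pro(|F-F_0|\ge u)\le4e^{-ku^4/64},\qquad\Var F\le\E(F-F_0)^2\le\frac{29}{\sqrt k}.
\end{equation}
Taking $v=\E\Phi$ gives $\Var(b_p)\le29/\sqrt k$. Taking $v=\Phi(p)$ and using the law of total variance gives $\Var(g)\le58/\sqrt k$.

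\textbf{d. Accuracy and capacity.}
For a positive integrable random variable $X$,
\[
\E\frac1X=\frac1{\E X}+\E\,\frac{(X-\E X)^2}{X\,(\E X)^2}.
\]
For $X=1+\sum_{i=2}^ng(x_i,p)$ we have $X\ge1$, $\E X\ge(n-1)/4$ and $\Var X\le(n-1)^2\Var(g)$. The last term is thus at most $16\Var(g)$, which proves the formula for $p_I^n$.

For $X=b_p$, Bessel's inequality and \eqref{eq:opt} give, almost surely,
\[
b_p\ge\E_x[g(x,p)^2]\ge\sum_j(Ty_j)(p)^2=\frac1{4D}.
\]
Splitting according to whether $b_p\ge\frac18$,
\[
C\le4+128\,\Var(b_p)+64D\;\Pro\big(b_p<\tfrac18\big).
\]
By \eqref{eq:tail}, the median of $b_p$ is at least $\frac14-O(k^{-1/4})$, and the last probability is exponentially small in $k$. Hence $C\le4+O(k^{-1/2})$.

\textbf{e. Sharpness.}
The codes with similarities $(1+t)/2$ and $g_{1/2}$ satisfy \eqref{eq:opt}. Their capacities are $2$ and $4D/(D+1)$. For $m=1$ the first is the ON/OFF code. For $m=1$ and $k\ge2$, the code of pairwise conjunctions has
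\[
g=\binom k2^{-1}\sum_{i<j}\frac{(1+a_ia_i')(1+a_ja_j')}4 .
\]
It satisfies \eqref{eq:opt} and has $b_p=\frac14$ for every $p$, so $C=4$. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

Let $\tau=2/(n-1)$, $v(p)=\tau/(\tau+b_p)$ and $P=\E v$. Lemma~\ref{lem:id} gives $p_I^n\le P$. By \eqref{eq:TB},
\begin{equation}\label{eq:weight}
\|\E[v\Phi]\|^2+\tau\,\E v^2\le\E\big[v^2(b_p+\tau)\big]=\tau P.
\end{equation}

\textbf{(i)} Let $R=f-\ip w\Phi$. Because $f^2=1$, inequality \eqref{eq:weight} also holds with $vf$ in place of $v$. By Cauchy--Schwarz,
\[
P=\ip{vf}R+\ip w{\E[vf\Phi]}\le\sqrt{\E v^2+\tau^{-1}\|\E[vf\Phi]\|^2}\;\sqrt{\|R\|^2+\tau\|w\|^2}.
\]
The first factor is at most $\sqrt P$, so $P\le\|R\|^2+\tau\|w\|^2$.

\textbf{(ii)} Apply Lemma~\ref{lem:level} with $\Psi=\Psi'=\E[v\Phi\mid a]$. Here all $c_l\ge0$ and $\sum_lc_l\le\E v^2$, with $c_0=\|\E[v\Phi]\|^2$ and $c_1=\sum_j\|\E[vy_j\Phi]\|^2$. Non-negativity of the series at $-\rho$ gives
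\[
c_1\le c_0/\rho+\rho\,\E v^2
\]
for $0<\rho\le1$. The same inequality is trivial for $\rho>1$. With $\rho=\sqrt\tau$, inequality \eqref{eq:weight} gives $c_1\le\sqrt\tau\,P$.

Since $\sum_jy_j^2=D$ pointwise and $\E v^2\le P$,
\[
P=\frac1D\sum_j\ip{vy_j}{y_j-\hat y_j}+\frac1D\sum_j\ip{w_j}{\E[vy_j\Phi]}\le\sqrt{P\err}+\sqrt{s\sqrt\tau\,P}.
\]
Dividing by $\sqrt P$ proves the claim.

\textbf{(iii)} Consider an update with unit feature vector $\phi$, label $y$, prediction $u=\ip w\phi$ and step size $\gamma\in[0,1]$. It changes only the component of $w$ along $\phi$. The squared norm of $w$ therefore changes by
\[
\big((1-\gamma)u+\gamma y\big)^2-u^2\le\gamma\,(y^2-u^2)\le y^2 .
\]
Summing over the updates gives $\|w\|^2\le N$ in (i). Summing also over the features gives $\sum_j\|w_j\|^2\le ND$ in (ii). \qed

\end{document}
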